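# A Third-Order Newton Method with Global Proximal Guarantees via Semidefinite Programming Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce the Spectrahedral Third-Order Newton method (SPECTON) for minimizing a nonconvex function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz third derivative. Like the ALMTON method of Cai, Zhu, Cartis, and Zardini, it solves semidefinite programs (SDPs) with blocks of order at most $n+1$. ALMTON finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ evaluations. SPECTON needs the optimal, dimension-free number $O(\epsilon^{-4/3})$, and its guarantees compare the iterates with every point of $\mathbb R^n$. Each accepted step is, up to an additive $O(\epsilon^{4/3})$, as good as the global minimum of $f(y)+O(nL)\|y-x_k\|^4$. The output $x$ satisfies $f(y)\ge f(x)-\epsilon\|y-x\|-O(nL)\|y-x\|^4$ for all $y$. The main ingredient concerns the NP-hard problem of minimizing a quartically regularized cubic: doubly logarithmically many SDPs match its global minimum for an $O(n)$ times larger weight. We also show that reducing the factor $n$ in the output guarantee is equivalent to improving the ratio $\sqrt n$ for maximizing cubic forms on the sphere.

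## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is nonconvex, is bounded below, and has an $L$-Lipschitz third derivative.

Methods for (1.1) are usually compared by the number of evaluations they need to make the gradient small. For the cubically regularized Newton method, Nesterov and Polyak [16] proved more. If the Hessian is Lipschitz, each step satisfies
$$f(x_{k+1})\le\min_y\{f(y)+C\|y-x_k\|^3\}.$$
The step therefore competes with an exact proximal step on the nonconvex function itself. This is possible because the second-order model can be minimized globally.

The third-order counterpart is adaptive regularization of order three (AR3), whose model is the cubic Taylor polynomial plus a multiple of $\|s\|^4$. Approximate stationary points of this model give the evaluation bound $O(\epsilon^{-4/3})$ [4], which is optimal [7]. The usual proof of the proximal inequality, however, needs a global minimizer. Finding one is NP-hard, since the problem includes maximizing a cubic form on the sphere [12]. Nesterov [15] removed this obstacle for convex $f$.

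Semidefinite programming gives access to local minimizers of nonconvex cubics [2], and Silina and Zhang [17] built a locally convergent third-order Newton method on this fact. Cai, Zhu, Cartis, and Zardini [5] globalized it with an adaptive Levenberg–Marquardt (LM) term. Their main theorem states that ALMTON-Heuristic reaches $\|\nabla f\|\le\epsilon$ in $O(\epsilon^{-2})$ evaluations, provided the derivatives stay bounded along the iterates. They leave faster rates to future work, and give no bound for their variant with one SDP per iteration.

We show that SDPs of the same size yield the optimal rate together with a third-order version of the Nesterov–Polyak inequality.

### 1.1. Contributions and organization

Our main result is Theorem 4.4. SPECTON is deterministic, does not need to know $L$, and needs no bounds on lower derivatives. It stops after $O(\epsilon^{-4/3})$ evaluations, with a constant independent of $n$. Under its Ladder strategy, every accepted step satisfies
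$$f(x_{k+1})\le\min_{y\in\mathbb R^n}\{f(y)+M\|y-x_k\|^4\}+O(\epsilon^{4/3}),\tag{1.2}$$
and the output $x$ satisfies
$$f(y)\ge f(x)-\epsilon\|y-x\|-M\|y-x\|^4\qquad\text{for all }y\in\mathbb R^n.\tag{1.3}$$
Here $M=O(nL)$ whenever the initial estimate of $L$ is $O(L)$. We call a point satisfying (1.3) an *$(\epsilon,M)$-minimizer*. A cheaper Direct strategy solves at most one SDP per iteration and keeps both the rate and (1.3).

The exponent $4/3$ is itself known, and has been reached up to logarithms with tractable subproblems [9, 13]. What is new, to our knowledge, is a tractable step satisfying (1.2) for nonconvex $f$, and the attainment of (1.3) at the optimal rate. Neither follows from local optimality conditions. For example, $f(t)=t^2+ct^3+t^4$ has $L=24$ and a nondegenerate local minimizer at $0$, yet (1.3) fails there for large $c$.

Two further results support the main theorem. First, the factor $M/L$ attainable in (1.3) is, up to constants, the square of the ratio attainable for maximizing cubic forms (Proposition 5.1). Second, the natural SDP relaxation for minimizing a cubic over its convexity region is always exact (Lemma 2.1), which answers a question in [19].

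Section 2 gives the SDP and reviews related methods. Section 3 defines SPECTON and analyzes its model phase. Section 4 proves the global and local convergence results. Section 5 examines their sharpness, and Section 6 concludes.

## 2. Preliminaries and Notation

**Norms and tensor notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $\|u\|_A=(u^\top Au)^{1/2}$ for $A\succ0$. A symmetric third-order tensor $T$ has matrix slices $T_i$. We put $T[s]=\sum_is_iT_i$, $T[u,v,w]=v^\top T[u]w$, and $T[s]^3=T[s,s,s]$. We often use $\|u+v\|^4\le8\|u\|^4+8\|v\|^4$.

**Taylor models.** At a point $x$, let $g=\nabla f(x)$, $H=\nabla^2f(x)$, and $T=\nabla^3f(x)$. The Taylor model of $f(x+s)-f(x)$ and its Hessian are
$$P(s)=g^\top s+\tfrac12s^\top Hs+\tfrac16T[s]^3,\qquad\nabla^2P(s)=H+T[s].\tag{2.1}$$
A subscript $k$ refers to iteration $k$.

**Cubic polynomials and subproblem formulation.** Let $\psi(s)=g^\top s+\frac12s^\top Qs+\frac16T[s]^3$ with $Q$ symmetric. Its *convexity region* [2] is the spectrahedron $K=\{s:Q+T[s]\succeq0\}$. For $\nu\ge0$, consider the following SDP in a symmetric matrix $S$, vectors $s,v$, and scalars $\eta,\zeta$:
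$$
\begin{aligned}
\inf\quad&g^\top s+\tfrac13\operatorname{Tr}(QS)+\tfrac16\eta+\nu\zeta\\
\text{s.t.}\quad&v=Qs+\big(\operatorname{Tr}(T_iS)\big)_{i=1}^n,\\
&\begin{bmatrix}Q+T[s]&v\\v^\top&\eta\end{bmatrix}\succeq0,\quad
\begin{bmatrix}S&s\\s^\top&1\end{bmatrix}\succeq0,\quad
\begin{bmatrix}\zeta&\operatorname{Tr}S\\\operatorname{Tr}S&1\end{bmatrix}\succeq0.
\end{aligned}\tag{2.2}
$$
The first two blocks are the lifting of [2, 17]. For $\nu=0$, (2.2) is equivalent to the relaxation called (SDP-R) in [19].

**Lemma 2.1 (Exactness).** *Problem (2.2) is feasible if and only if $K\ne\emptyset$. Its value is $\inf_{s\in K}\{\psi(s)+\nu\|s\|^4\}$, and the $s$-components of its optimal solutions are exactly the minimizers of this problem.*

*Proof.* Write $W=Q+T[s]$. If $s\in K$, then $S=ss^\top$, $v=Ws$, $\eta=s^\top Ws$, $\zeta=\|s\|^4$ is feasible and has value $\psi(s)+\nu\|s\|^4$.

Conversely, take any feasible point. Then $W\succeq0$, $Z:=S-ss^\top\succeq0$, and $\zeta\ge(\operatorname{Tr}S)^2\ge\|s\|^4$. Also $s^\top v=s^\top Ws+\operatorname{Tr}(T[s]Z)$. Testing the first block with the vector $(s,-1)$ gives
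$$\eta\ge2s^\top v-s^\top Ws=s^\top Ws+2\operatorname{Tr}(T[s]Z).$$
The objective is therefore at least $\psi(s)+\nu\|s\|^4+\frac13\operatorname{Tr}(WZ)$, and $\operatorname{Tr}(WZ)\ge0$. ∎

This is a Jensen-type argument of the kind used by Helton and Nie [11] and Lasserre [14].

### 2.1. Higher-order optimization algorithms

**Tractable methods for stationary points.** Sum-of-squares convexification gives SDP-based steps of any order [1], and its adaptive version has an $O(\epsilon^{-2})$ nonconvex bound [20]. Carmon, Duchi, Hinder, and Sidford [6] treat a proximal subproblem as convex until it reveals nonconvexity. They then use third-order smoothness to take a long descent step. We borrow this principle. With it, Hinder [13] obtained $\widetilde O(n\epsilon^{-4/3})$ gradient evaluations. He and Zhang [9] recently reached second-order points in $\widetilde O(\max\{\epsilon^{-4/3},\epsilon_H^{-2}\})$ second-order evaluations, where $\epsilon_H$ is the curvature tolerance. All these methods may stop at the origin in the example of Section 1.1.

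**Third-order critical points.** Anandkumar and Ge [3] escape degenerate saddles by comparing the third derivative with the curvature on nested eigenspaces of the Hessian. Our escape test builds on this idea, and (1.3) is a global, quantitative form of their notion of a third-order local minimum. Their method is randomized and has gradient complexity $O(\epsilon^{-3/2})$; see [23] for an adaptive development. Cartis, Gould, and Toint [8] treat arbitrary orders, using criticality measures defined by global polynomial minimization over a ball.

**Global solution of the AR3 subproblem.** Zhu and Cartis [21, 22] give global optimality conditions and exact relaxations for structured tensors, or for weights that are large relative to the model's data. Theorem 3.5 below allows every cubic and every weight. In exchange, it compares against a weight enlarged by a factor that depends only on $n$.

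### 2.2. Standing assumptions and basic bounds

**Assumption 1.** The function $f\in C^3(\mathbb R^n)$ satisfies $f\ge f_{\rm low}$ and $\|\nabla^3f(x)-\nabla^3f(y)\|\le L\|x-y\|$ for all $x,y$.

Up to the normalization of $L$, this is the case $p=3$ of Assumption 1 in [5]. Their Assumption 2 is not needed. Taylor's theorem gives
$$
\begin{gathered}
|f(x+s)-f(x)-P(s)|\le\tfrac L{24}\|s\|^4,\\
\|\nabla f(x+s)-\nabla P(s)\|\le\tfrac L6\|s\|^3,\qquad
\|\nabla^2f(x+s)-\nabla^2P(s)\|\le\tfrac L2\|s\|^2.
\end{gathered}\tag{2.3}
$$

An *evaluation* returns $f$ and its first three derivatives at one point. As in [5], we assume that subproblems are solved exactly. Ours are instances of (2.2), symmetric eigenvalue problems, and minimizations of univariate quartics. We make no claim about bit complexity.

## 3. SPECTON

### Cubic model with LM regularization

Fix a cubic $P$ as in (2.1) and a weight $\ell>0$, which will estimate $L/24$. For an LM parameter $\sigma>0$, define
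$$
\begin{gathered}
m(s)=P(s)+\ell\|s\|^4,\qquad F_\sigma(s)=P(s)+\sigma\|s\|^2+8\ell\|s\|^4,\\
K_\sigma=\{s:\nabla^2P(s)+2\sigma I\succeq0\}.
\end{gathered}\tag{3.1}
$$
Steps are judged by the AR3 model $m$ and computed from $F_\sigma$. The function $F_\sigma$ is coercive, and it is strictly convex on $K_\sigma$. If $K_\sigma\neq\emptyset$, it thus has a unique minimizer $z(\sigma)$ on $K_\sigma$. By Lemma 2.1 with $Q=H+2\sigma I$ and $\nu=8\ell$, one SDP computes $z(\sigma)$.

### The escape test

For $A\succ0$, let
$$\beta(A)=\max_{\|u\|=1}\frac{|T[u]^3|}{\|u\|_A},\qquad\text{so that}\quad|T[d]^3|\le\beta(A)\|d\|_A\|d\|^2\ \text{ for all }d.\tag{3.2}$$
For $\kappa\ge1$, a *$\kappa$-probe* is a procedure that, given $A$ and $T$, returns a unit vector $u$ with $|T[u]^3|/\|u\|_A\ge\beta(A)/\kappa$.

**Lemma 3.1 (Spectral probe).** *There is a deterministic $5\sqrt n$-probe that uses $n+1$ symmetric eigenvalue problems of order at most $n$ and $O(n^4)$ further operations.*

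The proof is in Appendix A. From now on we fix a $\kappa$-probe and put
$$\Gamma=162\kappa^2\ell.$$

> **Algorithm 1. Escape test at $(z,\sigma)$.** Put $W=\nabla^2P(z)$ and $A=W+2\sigma I$.
>
> 1. If $\lambda_{\min}(W)<-\sigma$, let $u$ be a corresponding unit eigenvector, set $a=|\lambda_{\min}(W)|$, and go to 3.
> 2. Apply the probe to $(A,T)$ to obtain $u$, and set $a=\|u\|_A^2$. If $|T[u]^3|\le108\sqrt{\ell a}$, declare $z$ *$\sigma$-stable* and stop.
> 3. Return the *escape point* $z+tu$, where $t\in\mathbb R$ minimizes $h(t)=P(z+tu)-P(z)+8\ell t^4$.

In line 2 we have $A\succeq\sigma I$. Hence the probe applies, and $a\ge\sigma$ in both branches.

### The SPECTON framework

> **Algorithm 2. SPECTON.**
>
> **Step 0: Initialization.** Choose $x_0$, $\epsilon>0$, and $\ell_0>0$. Set $k=0$.
>
> **Step 1: Termination.** Use $P=P_k$ and $\ell=\ell_k$ in (3.1), and set
> $$r_k=\tfrac15(\epsilon/\ell_k)^{1/3},\qquad\sigma_k=16\ell_kr_k^2,\qquad\delta_k=2\ell_kr_k^4=\frac{\sigma_k^2}{128\ell_k}.\tag{3.3}$$
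> Run the escape test at $(0,\sigma_k)$. If $0$ is $\sigma_k$-stable and $\|g_k\|\le\frac45\epsilon$, return $x_\epsilon=x_k$.
>
> **Step 2: Model phase.** Compute $s_k$ by the Direct or the Ladder strategy.
>
> **Step 3: Acceptance.** Evaluate at $\bar x=x_k+s_k$. The iteration is *successful* if
> $$\begin{gathered}f(\bar x)\le f(x_k)+m_k(s_k),\\\|\nabla f(\bar x)-\nabla P_k(s_k)\|\le4\ell_k\|s_k\|^3,\qquad\|\nabla^2f(\bar x)-\nabla^2P_k(s_k)\|\le12\ell_k\|s_k\|^2.\end{gathered}\tag{3.4}$$
>
> **Step 4: Update.** Set $(x_{k+1},\ell_{k+1})=(\bar x,\ell_k)$ after a success and $(x_k,2\ell_k)$ otherwise. Increase $k$ and return to Step 1.

### Instantiating the strategy

**Strategy 1: The Direct variant.** If Step 1 produced an escape point, call it $s^{\rm dir}$. Otherwise $0\in K_{\sigma_k}$, and we put $s^{\rm dir}=z(\sigma_k)$. The Direct strategy takes $s_k=s^{\rm dir}$.

**Strategy 2: The Ladder variant.** This strategy also examines the LM parameters $\omega_j=2^j\sigma$ for integers $j\ge0$, where $\sigma=\sigma_k$. We call $j$ a *rung*.

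To test rung $j$, solve the SDP for $z_j=z(\omega_j)$. If it is infeasible, the rung *fails*. Otherwise run the escape test at $(z_j,\omega_j)$. Let $c_j$ be the escape point if one is returned, and let $c_j=z_j$ if not. The rung *passes* if
$$z_j\text{ is }\omega_j\text{-stable}\quad\text{and}\quad16\Gamma\|z_j\|^2\le\omega_j,$$
and fails otherwise.

> **Algorithm 3. Ladder strategy.**
>
> 1. If rung $0$ passes, set $\hat s=c_0$ and go to 3.
> 2. Test rungs $1,2,4,8,\dots$ until one passes. Bisect between it and the last failed rung, until some rung $j$ passes while rung $j-1$ fails. Set $\hat s=c_{j-1}$.
> 3. Take $s_k=\hat s$ if $m_k(\hat s)\le m_k(s^{\rm dir})-\delta_k$. Otherwise take $s_k=s^{\rm dir}$.

The bisection keeps a failed lower endpoint and a passed upper endpoint, so it does not require monotonicity in $j$.

### Model-phase invariants and basic descent

**Lemma 3.2 (Escape or certificate).** *Run Algorithm 1 at $(z,\sigma)$.*

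*(a) If it returns an escape point $c$, then*
$$m(c)\le P(z)+8\ell\|z\|^4-\frac{a^2}{128\ell}.\tag{3.5}$$

*(b) If $z$ is $\sigma$-stable, then $W\succeq-\sigma I$, $\beta(A)\le108\kappa\sqrt\ell$, and*
$$\tfrac12\|d\|_A^2+\tfrac16T[d]^3\ge-\Gamma\|d\|^4\qquad\text{for all }d.\tag{3.6}$$

*Proof.* (a) We have $m(z+tu)\le P(z)+8\ell\|z\|^4+h(t)$. It therefore suffices to show that $\min h\le-a^2/(128\ell)$.

If $u$ comes from line 1, take $t^2=a/(32\ell)$. Then
$$\tfrac12\big(h(t)+h(-t)\big)=-\tfrac12at^2+8\ell t^4=-\frac{a^2}{128\ell}.$$

If $u$ comes from line 2, take $t=\sqrt{a/(16\ell)}$. Since $u^\top Wu\le a$, the even part of $h$ on $[-t,t]$ is at most
$$\tfrac12at^2+8\ell t^4=\frac{8a^2}{128\ell}.$$
The odd part is $o(t)=t\nabla P(z)^\top u+\frac16t^3T[u]^3$, and it satisfies $o(t)-2o(t/2)=\frac18t^3T[u]^3$. Hence at one of the four points $\pm t,\pm t/2$, the odd part is at most
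$$-\frac{t^3|T[u]^3|}{24}\le-\frac{108a^2}{24\cdot64\,\ell}=-\frac{9a^2}{128\ell}.$$
Adding the two parts proves (a).

(b) The first two claims follow from the test and the definition of a probe. By (3.2), the left side of (3.6) is at least $\frac12\|d\|_A^2-18\kappa\sqrt\ell\,\|d\|_A\|d\|^2$. Completing the square bounds this below by $-162\kappa^2\ell\|d\|^4$. ∎

The next two lemmas explain the Ladder strategy. A failed rung produces a point below its SDP value. A passed rung bounds the SDP value of the preceding rung by a global minimum, up to an error. At adjacent rungs, the gain cancels the error.

**Lemma 3.3 (Failed rung).** *If rung $j$ fails and $K_{\omega_j}\ne\emptyset$, then*
$$m(c_j)\le F_{\omega_j}(z_j)-\frac{\omega_j^2}{16\Gamma}.$$

*Proof.* If $c_j$ is an escape point, use (3.5) with $a\ge\omega_j$ and $128\ell\le16\Gamma$. Otherwise $c_j=z_j$ and $\|z_j\|^2>\omega_j/(16\Gamma)$. The claim then follows from $m(z_j)\le F_{\omega_j}(z_j)-\omega_j\|z_j\|^2$. ∎

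**Lemma 3.4 (Passed rung).** *Suppose rung $j$ passes, and write $\omega=\omega_j$ and $z=z_j$. Then $z\in K_{\omega/2}$, and*
$$F_{\omega/2}(z)\le P(y)+25\Gamma\|y\|^4+\frac{\omega^2}{64\Gamma}\qquad\text{for all }y\in\mathbb R^n.$$

*Proof.* Stability gives $\nabla^2P(z)\succeq-\omega I$. So $z\in K_{\omega/2}$, and $A=\nabla^2P(z)+2\omega I\succ0$. In particular, $z$ is interior to $K_\omega$, and $\nabla F_\omega(z)=0$.

Put $d=y-z$. Expand the cubic part of $F_\omega$ exactly at $z$, and bound its convex quartic part below by the tangent at $z$. The linear terms sum to zero, so (3.6) gives
$$F_\omega(y)\ge F_\omega(z)+\tfrac12\|d\|_A^2+\tfrac16T[d]^3\ge F_\omega(z)-8\Gamma\|z\|^4-8\Gamma\|y\|^4.$$
Because the rung passes, $8\Gamma\|z\|^4\le\frac\omega2\|z\|^2=F_\omega(z)-F_{\omega/2}(z)$. Therefore
$$F_{\omega/2}(z)\le P(y)+\omega\|y\|^2+(8\ell+8\Gamma)\|y\|^4.$$
Finally, use $\omega\|y\|^2\le\omega^2/(64\Gamma)+16\Gamma\|y\|^4$ and $8\ell\le\Gamma$. ∎

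**Theorem 3.5 (Global comparison for the AR3 subproblem).** *Let $P$ be any cubic of the form (2.1), let $\ell,\sigma>0$, and put $D=-\min m$. Lines 1–2 of Algorithm 3 test $O(\log\log(4+\Gamma D/\sigma^2))$ rungs and return a point $\hat s$ with*
$$P(\hat s)+\ell\|\hat s\|^4\le\min_{y\in\mathbb R^n}\big\{P(y)+4050\kappa^2\ell\|y\|^4\big\}+\frac{\sigma^2}{64\Gamma}.\tag{3.7}$$

*Proof.* Since $m$ is coercive and $m(0)=0$, we have $0\le D<\infty$. We first show that every failed rung satisfies $\omega_j^2\le16\Gamma D$.

If $0\in K_{\omega_j}$, then $F_{\omega_j}(z_j)\le0$, and Lemma 3.3 gives the bound. If $0\notin K_{\omega_j}$, then $\lambda_{\min}(H)<-2\omega_j$. Lemma 3.2(a) at $(0,\omega_j)$ then gives $D\ge\omega_j^2/(128\ell)\ge\omega_j^2/(16\Gamma)$.

All failed rungs thus have $j\le J:=\log_4(1+16\Gamma D/\sigma^2)$. Doubling and bisection finish after $O(\log(2+J))$ tests.

Note that $25\Gamma=4050\kappa^2\ell$. If rung $0$ passes, then $m(\hat s)=m(z_0)\le F_{\sigma/2}(z_0)$, and Lemma 3.4 gives (3.7).

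Otherwise rung $j$ passes and rung $j-1$ fails. By Lemma 3.4, $z_j\in K_{\omega_{j-1}}$. Hence $c_{j-1}$ exists and $F_{\omega_{j-1}}(z_{j-1})\le F_{\omega_{j-1}}(z_j)$. Since $\omega_{j-1}=\omega_j/2$, Lemmas 3.3 and 3.4 give, for every $y$,
$$m(c_{j-1})\le F_{\omega_j/2}(z_j)-\frac{\omega_j^2}{64\Gamma}\le P(y)+25\Gamma\|y\|^4.\qquad∎$$

**Remark 3.6 (Number of SDPs).** Assigning a third of $\ell\|s\|^4$ to each term of $P$ shows that
$$D\le\|g\|^{4/3}\ell^{-1/3}+\|H\|^2\ell^{-1}+\|T\|^4\ell^{-3}.$$
The number of SDPs in a Ladder iteration is therefore doubly logarithmic in $\kappa$, $1/\epsilon$, and the size of the Taylor data.

## 4. Convergence Rate of SPECTON

The analysis has three parts, each valid for both strategies.

**Part 1. Bound on the regularization.** The estimate $\ell_k$ doubles only finitely often (Lemma 4.1).

**Part 2. Descent.** Every step either lowers the model by $\delta_k$ or is a short SDP step (Lemma 4.2).

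**Part 3. Short steps.** An accepted short step is followed by termination or by an escape (Lemma 4.3).

Throughout, Assumption 1 holds, and
$$\Delta=f(x_0)-f_{\rm low},\qquad\bar L=\max\{L,12\ell_0\}.$$
By (3.3), $\ell_kr_k^3=\epsilon/125$ and $\delta_k=\frac2{625}\ell_k^{-1/3}\epsilon^{4/3}$.

**Lemma 4.1 (Uniform bound on the regularization).** *For all $k$, $\ell_0\le\ell_k\le\bar L/12$. At most $U:=\log_2(\bar L/(12\ell_0))$ iterations are unsuccessful.*

*Proof.* By (2.3), the tests (3.4) hold whenever $\ell_k\ge L/24$. The estimate changes only after an unsuccessful iteration, when it doubles. ∎

**Lemma 4.2 (Descent).** *Every trial step satisfies $m_k(s_k)\le0$, so $f(x_k)$ is nonincreasing. If $m_k(s_k)>-\delta_k$, then $0$ is $\sigma_k$-stable, $s_k=z(\sigma_k)$, and $\|s_k\|\le r_k$.*

*Proof.* If $s^{\rm dir}$ is an escape point, (3.5) with $z=0$ gives $m_k(s^{\rm dir})\le-\delta_k$.

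Otherwise $0$ is $\sigma_k$-stable and $F_{\sigma_k}(s^{\rm dir})\le F_{\sigma_k}(0)=0$. Hence $m_k(s^{\rm dir})\le-\sigma_k\|s^{\rm dir}\|^2$, which is below $-\delta_k$ if $\|s^{\rm dir}\|>r_k$.

The Ladder strategy replaces $s^{\rm dir}$ only by a step whose model value is at most $m_k(s^{\rm dir})-\delta_k\le-\delta_k$. ∎

Call a successful iteration *productive* if $m_k(s_k)\le-\delta_k$, and *short* otherwise.

**Lemma 4.3 (After a short iteration).** *If iteration $k$ is short, then Step 1 of iteration $k+1$ either terminates or produces an escape point.*

*Proof.* The parameters $\ell,r,\sigma$ are the same in both iterations. By Lemma 4.2, the step is $z=z(\sigma)$, and $\|z\|\le r$.

If $\nabla^2P_k(z)+2\sigma I$ is singular, then (3.4) gives
$$\lambda_{\min}(H_{k+1})\le-2\sigma+12\ell r^2=-\tfrac54\sigma,$$
so the next test produces an escape point.

Otherwise $z$ is interior to $K_\sigma$, and $\nabla P_k(z)=-(2\sigma+32\ell\|z\|^2)z$. By (3.4),
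$$\|g_{k+1}\|\le2\sigma\|z\|+36\ell\|z\|^3\le68\ell\max\{r,\|z\|\}^3.\tag{4.1}$$
The right side equals $\frac{68}{125}\epsilon<\frac45\epsilon$. So the method terminates unless the test produces an escape point. ∎

**Theorem 4.4 (Evaluation complexity and global guarantees).** *Let Assumption 1 hold, and run SPECTON with a $\kappa$-probe, for instance with $\kappa=5\sqrt n$.*

*(i) Under either strategy, the method terminates after at most*
$$275\,\Delta\bar L^{1/3}\epsilon^{-4/3}+2\log_2\frac{\bar L}{12\ell_0}+2$$
*evaluations. Under the Direct strategy, this also bounds the total number of SDPs.*

*(ii) The output satisfies*
$$f(y)\ge f(x_\epsilon)-\epsilon\|y-x_\epsilon\|-14\kappa^2\bar L\|y-x_\epsilon\|^4\qquad\text{for all }y\in\mathbb R^n.\tag{4.2}$$
*With $\epsilon_H=\bar L^{1/3}\epsilon^{2/3}$, it also satisfies $\|\nabla f(x_\epsilon)\|\le\epsilon$, $\nabla^2f(x_\epsilon)\succeq-\epsilon_HI$, and, for every unit vector $u$,*
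$$|\nabla^3f(x_\epsilon)[u]^3|\le32\kappa\sqrt{\bar L\,\big(u^\top\nabla^2f(x_\epsilon)u+\epsilon_H\big)}.\tag{4.3}$$

*(iii) Under the Ladder strategy, every successful iteration satisfies*
$$f(x_{k+1})\le\min_{y\in\mathbb R^n}\big\{f(y)+340\kappa^2\bar L\|y-x_k\|^4\big\}+\ell_0^{-1/3}\epsilon^{4/3}.\tag{4.4}$$

*Proof.* (i) Suppose that the first $N$ iterations are nonterminal and that $N_p$ of them are productive. By (3.4) and Lemma 4.1, each productive iteration lowers $f$ by at least $\frac2{625}(12/\bar L)^{1/3}\epsilon^{4/3}$. Since $f(x_k)$ never increases,
$$2N_p\le625\cdot12^{-1/3}\Delta\bar L^{1/3}\epsilon^{-4/3}\le275\,\Delta\bar L^{1/3}\epsilon^{-4/3}.$$
By Lemmas 4.2 and 4.3, two consecutive iterations cannot both be short. Hence $N\le2(N_p+U)+1$, and the method terminates. There is one evaluation at $x_0$ and one per nonterminal iteration. Each Direct iteration solves at most one SDP.

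(ii) Drop the index of the final iteration. There $0$ is $\sigma$-stable and $\|g\|\le\frac45\epsilon=100\ell r^3$. Put $A=H+2\sigma I$, $d=y-x_\epsilon$, and $t=\|d\|$. By (2.3) and (3.6),
$$
\begin{aligned}
f(y)-f(x_\epsilon)&\ge g^\top d-\sigma t^2+\tfrac12\|d\|_A^2+\tfrac16T[d]^3-\tfrac L{24}t^4\\
&\ge-100\ell r^3t-16\ell r^2t^2-\big(\Gamma+\tfrac L{24}\big)t^4.
\end{aligned}
$$
The weighted arithmetic–geometric mean inequality gives $r^2t^2\le\frac23r^3t+\frac13t^4$. Then (4.2) follows from
$$\big(100+\tfrac{32}3\big)\ell r^3\le\epsilon,\qquad\Gamma+\tfrac{16}3\ell+\tfrac L{24}\le14\kappa^2\bar L.$$
The Hessian bound and (4.3) follow from Lemma 3.2(b), because $2\sigma=\frac{32}{25}\ell^{1/3}\epsilon^{2/3}\le\epsilon_H$ and $108\sqrt\ell\le32\sqrt{\bar L}$.

(iii) Line 3 of Algorithm 3 ensures that $m_k(s_k)\le m_k(\hat s)+\delta_k$. The additive term in (3.7) is at most $\delta_k$. For any $d\in\mathbb R^n$, we now apply (3.4), (3.7), and (2.3):
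$$
\begin{aligned}
f(x_{k+1})&\le f(x_k)+P_k(d)+4050\kappa^2\ell_k\|d\|^4+2\delta_k\\
&\le f(x_k+d)+\big(4050\kappa^2\ell_k+\tfrac L{24}\big)\|d\|^4+2\delta_k.
\end{aligned}
$$
The bounds $\ell_0\le\ell_k\le\bar L/12$ give (4.4). ∎

**Remark 4.5 (Third-order stationarity).** With a budget of $N$ evaluations, (4.3) bounds the third derivative by $O(\sqrt n\,N^{-1/4})$ in all directions of curvature at most $\epsilon_H$. The corresponding bound in [3] is $O(n^{3/2}N^{-2/9})$. That bound uses Frobenius norms, so only the exponents of $N$ should be compared.

### 4.1. Local convergence

Inequality (4.2) forces the method to leave sufficiently shallow local minimizers. Near any nondegenerate minimizer, it either drops below that minimizer's value or contracts with the cubic order established for ALMTON in [5].

**Theorem 4.6 (Local cubic rate).** *Let $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq2\mu I$ with $\mu>0$. There is a neighborhood $\mathcal N$ of $x^*$, independent of $\epsilon$, with the following property. Under either strategy, every successful iteration with $x_k\in\mathcal N$ satisfies either $f(x_{k+1})<f(x^*)$ or*
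$$\|s_k\|\le\frac3\mu\|g_k\|\quad\text{and}\quad\|g_{k+1}\|\le\max\Big\{\frac45\epsilon,\ \frac{153\bar L}{\mu^3}\|g_k\|^3\Big\}.$$

*Proof.* Choose $\mathcal N$ so that, at each of its points $x$,
$$H\succeq\mu I,\qquad6\|T\|\|g\|\le\mu^2,\qquad f(x)-f(x^*)<\frac{\mu^2}{43\bar L}.$$
Take any $\omega>0$, and put $Q=H+2\omega I$ and $z=z(\omega)$. Since $0$ and $z$ lie in $K_\omega$,
$$0\ge F_\omega(z)\ge g^\top z+\tfrac13z^\top Qz+\tfrac16z^\top(Q+T[z])z\ge-\|g\|\|z\|+\tfrac\mu3\|z\|^2.$$
Thus $\|z(\omega)\|\le3\|g\|/\mu$, and consequently $\nabla^2P(z(\omega))\succeq\frac\mu2I$.

Any escape from $0$ or from some $z(\omega)$ therefore has $a\ge\mu/2$. By (3.5), its model value is at most $-\mu^2/(512\ell_k)\le-\mu^2/(43\bar L)$. Since $m_k(s_k)\le m_k(s^{\rm dir})$, we obtain $f(x_{k+1})<f(x^*)$ whenever $s^{\rm dir}$ or $s_k$ is an escape point.

In the remaining case, $s^{\rm dir}=z_0$ and $s_k=z_j$ for some $j\ge0$. For $j\ge1$, both points lie in $K_{\omega_0}\subseteq K_{\omega_j}$, so
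$$F_{\omega_0}(z_0)\le F_{\omega_0}(z_j),\qquad F_{\omega_j}(z_j)\le F_{\omega_j}(z_0).$$
Adding these inequalities gives $\|z_j\|\le\|z_0\|$. The first one then gives $m_k(z_0)\le m_k(z_j)$, so the Ladder strategy keeps $z_0$.

Hence $s_k=z(\sigma_k)$, which is interior to $K_{\sigma_k}$. The derivation of (4.1) used only this fact and (3.4). Substituting $\|s_k\|\le3\|g_k\|/\mu$ and $\ell_k\le\bar L/12$ into (4.1) completes the proof. ∎

## 5. Sharpness of the Bounds

**The number of evaluations.** Carmon, Duchi, Hinder, and Sidford [7, Theorem 2] consider randomized methods with access to all derivatives. They show that any such method needs $\Omega(\Delta L^{1/3}\epsilon^{-4/3})$ evaluations to reach $\|\nabla f\|\le\epsilon$ on some function satisfying Assumption 1, in sufficiently high dimension. For $\ell_0\le L/12$, the leading term in Theorem 4.4(i) is therefore optimal up to an absolute constant.

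**The dimension factor.** An *$\alpha$-approximation for cubic forms* returns, for a given symmetric tensor $T$, a unit vector $u$ with $|T[u]^3|\ge\tau/\alpha$, where $\tau=\max_{\|v\|=1}|T[v]^3|$.

**Proposition 5.1 (Equivalence with cubic maximization).**

*(a) An $\alpha$-approximation gives a $3\sqrt2\,\alpha$-probe using at most $1+\log_2(\lambda_{\max}(A)/\lambda_{\min}(A))$ calls. Hence (1.2) and (1.3) hold with $M=O(\alpha^2\bar L)$.*

*(b) Let $M\ge0$ and $\rho=(1+M)^{-1/2}$. Suppose a procedure finds $(\rho/2,M)$-minimizers of the functions*
$$f_c(x)=\|x\|^2+cT[x]^3+\|x\|^4,\qquad c>0,$$
*all of which have $L=24$. Then $O(\log(n(2+M)))$ calls give a $12\sqrt{1+M}$-approximation for cubic forms. In each call, $f_c(0)-\inf f_c=O((1+M)^2)$.*

*Proof.* (a) For each integer $j\ge0$ with $\mu_j:=2^j\lambda_{\min}(A)\le\lambda_{\max}(A)$, put $B_j=A+\mu_jI$. Apply the approximation to the form $w\mapsto T[B_j^{-1/2}w]^3$. After changing variables back and normalizing, we obtain a unit vector $u_j$ that maximizes $|T[u]^3|/\|u\|_{B_j}^3$ within a factor $\alpha$.

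Let $u_*$ attain $\beta(A)$, and choose $j$ with $\mu_j\le\|u_*\|_A^2<2\mu_j$. Then
$$\|u_*\|_{B_j}^3\le3\sqrt2\,\mu_j\|u_*\|_A,\qquad\|u_j\|_{B_j}^3\ge\mu_j\|u_j\|_A.$$
It follows that $|T[u_j]^3|/\|u_j\|_A\ge\beta(A)/(3\sqrt2\,\alpha)$. The probe returns the best of the vectors $u_j$.

(b) Assume $T\ne0$. Let $x$ be the point returned for $f_c$, and put $t=\|x\|$. Letting $y\to x$ in (1.3) shows that $\|\nabla f_c(x)\|\le\rho/2$.

*Case 1: $t\ge\rho/2$.* With $u=x/t$,
$$2t+3ct^2T[u]^3+4t^3=u^\top\nabla f_c(x)\le t.$$
Hence $3c|T[u]^3|\ge t^{-1}+4t\ge4$.

*Case 2: $t<\rho/2$.* Take $y=\rho v$, where $\|v\|=1$ and $T[v]^3=-\tau$. Then $\|y-x\|\le\frac32\rho$ and $f_c(x)\ge-c\tau\rho^3/8$. So (1.3) gives
$$\tfrac78c\tau\rho^3\le\tfrac74\rho^2+\tfrac{81}{16}(1+M)\rho^4\le7\rho^2,$$
that is, $c\tau\le8/\rho$.

Start with $c=1/\|T\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Then $c\tau\le1$, which excludes Case 1. Double $c$ until Case 1 occurs. At that call $c\tau\le16/\rho$, and therefore
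$$|T[u]^3|\ge\frac4{3c}\ge\frac{\tau\rho}{12}.$$
Polarization gives $\|T\|_F=O(n^{3/2}\tau)$, which bounds the number of calls. Finally, $\inf f_c\ge-(c\tau)^4\ge-16^4(1+M)^2$ in every call. ∎

So [18] gives a deterministic polynomial-time $O(\sqrt{n/\log n})$-approximation for cubic forms. Using it in part (a) lowers our constant to $M=O(\bar Ln/\log n)$. By part (b), any polynomial-time method that guaranteed (1.3) with $M=o(Ln/\log n)$ would improve on that ratio.

## 6. Conclusion and Future Work

SDPs with blocks of order $n+1$ suffice for the optimal $O(\epsilon^{-4/3})$ evaluation complexity in nonconvex third-order optimization. One SDP per iteration also yields a global quartic lower bound at the output. A short search over the LM parameter makes every accepted step compete with a global proximal step. The dimension enters these guarantees only through the square of an approximation ratio for cubic forms.

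The results are theoretical: the constants are large, subproblems are assumed to be solved exactly, and we report no experiments. An error analysis of the Ladder strategy is a natural next step. It would also be useful to replace (2.2) by the barrier method of [19], which works in the original $n$ variables.

## Appendix A. Proof of the Spectral Probe Lemma

The construction applies slicing and polarization, familiar from approximation algorithms for cubic forms [10], to nested eigenspaces as in [3].

*Proof of Lemma 3.1.* Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $A$, with eigenvalues $0<a_1\le\dots\le a_n$. Put
$$V_i=\operatorname{span}\{e_1,\dots,e_i\},\qquad\tau_i=\max_{w\in V_i,\ \|w\|=1}|T[e_i,w,w]|,\qquad\theta=\max_i\frac{\tau_i}{\sqrt{a_i}}.$$
Writing $T$ in this basis takes $O(n^4)$ operations. Each $\tau_i$ and a corresponding maximizer then come from one eigenvalue problem.

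We first bound $\beta(A)$. For $d=\sum_id_ie_i$, let $d^{(i)}$ be its orthogonal projection on $V_i$, with $d^{(0)}=0$. For $t\in[0,1]$, the vector $w_t=d^{(i-1)}+td_ie_i$ lies in $V_i$ and has norm at most $\|d\|$. Thus
$$\big|T[d^{(i)}]^3-T[d^{(i-1)}]^3\big|=\Big|3d_i\int_0^1T[e_i,w_t,w_t]\,dt\Big|\le3\theta\sqrt{a_i}\,|d_i|\,\|d\|^2.$$
Summing over $i$ and applying the Cauchy–Schwarz inequality gives $\beta(A)\le3\sqrt n\,\theta$.

Now let $i$ attain $\theta$, let $w$ attain $\tau_i$, and write $e=e_i$. Normalize the nonzero vectors among $e$, $w+e$, and $w-e$. Let $u$ be the one with the largest value $b=|T[u]^3|$. We have
$$6T[e,w,w]=T[w+e]^3-T[w-e]^3-2T[e]^3$$
and
$$\|w+e\|^3+\|w-e\|^3\le2\big(\|w+e\|^2+\|w-e\|^2\big)=8.$$
Hence $6\tau_i\le10b$. Since $u\in V_i$, we also have $\|u\|_A\le\sqrt{a_i}$. Therefore
$$\frac{|T[u]^3|}{\|u\|_A}\ge\frac35\theta\ge\frac{\beta(A)}{5\sqrt n}.\qquad∎$$

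## References

1. A. A. Ahmadi, A. Chaudhry, and J. Zhang, *Higher-order Newton methods with polynomial work per iteration*, Adv. Math., 452 (2024).
2. A. A. Ahmadi and J. Zhang, *Complexity aspects of local minima and related notions*, Adv. Math., 397 (2022).
3. A. Anandkumar and R. Ge, *Efficient approaches for escaping higher order saddle points in non-convex optimization*, COLT, 2016.
4. E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program., 163 (2017).
5. Y. Cai, W. Zhu, C. Cartis, and G. Zardini, *A globally convergent third-order Newton method via unified semidefinite programming subproblems*, arXiv:2603.09682, 2026.
6. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *"Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions*, ICML, 2017.
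7. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).
8. C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints*, SIAM J. Optim., 30 (2020).
9. C. He and S. Zhang, *Proximal point Newton methods for nonconvex optimization*, arXiv:2610.36256, 2026.
10. S. He, Z. Li, and S. Zhang, *Approximation algorithms for homogeneous polynomial optimization with quadratic constraints*, Math. Program., 125 (2010).
11. J. W. Helton and J. Nie, *Semidefinite representation of convex sets*, Math. Program., 122 (2010).
12. C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM, 60 (2013).
13. O. Hinder, *Cutting plane methods can be extended into nonconvex optimization*, COLT, 2018.
14. J. B. Lasserre, *Convexity in semialgebraic geometry and polynomial optimization*, SIAM J. Optim., 19 (2009).
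15. Yu. Nesterov, *Implementable tensor methods in unconstrained convex optimization*, Math. Program., 186 (2021).
16. Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006).
17. O. Silina and J. Zhang, *An unregularized third order Newton method*, arXiv:2209.10051, 2022.
18. A. M.-C. So, *Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems*, Math. Program., 129 (2011).
19. J. Zhang, *Interior point methods for local cubic minimization*, arXiv:2612.10586, 2026.
20. W. Zhu and C. Cartis, *Global convergence of high-order regularization methods with sums-of-squares Taylor models*, arXiv:2404.03035, 2024.
21. W. Zhu and C. Cartis, *Global optimality characterizations and algorithms for minimizing quartically-regularized third-order Taylor polynomials*, arXiv:2504.20259, 2025.
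22. W. Zhu and C. Cartis, *Sufficiently regularized nonnegative quartic polynomials are sum-of-squares*, arXiv:2601.20418, 2026.
23. X. Zhu, J. Han, and B. Jiang, *An adaptive high order method for finding third-order critical points of nonconvex optimization*, arXiv:2008.04191, 2020.
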